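# Limits of valid inequalities for a time-indexed formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound what cutting planes can achieve for the time-indexed formulation of nonpreemptive scheduling, when each job has its own list of allowed starting times. Let $N$ be the number of variables. Add all integral inequalities with right-hand side at most $r$ that are valid for the packing polytope, and apply $\ell$ rounds of Sherali–Adams. The resulting relaxation can be feasible on one machine although $\Omega(\log N/((\ell+1)^2\log(r\log N)))$ machines are needed. For fixed $\ell$ and polylogarithmic $r$ this is tight up to a constant factor. For maximizing the weight of the scheduled jobs, we give instances on which every linear relaxation with at most $2^{N^c}$ inequalities has gap above $1.28$, where $c>0$ is a constant. Both results are unconditional. We also show that the maximum weight is NP-hard to approximate within $10/9$.

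## 1. Introduction

A machine is available during a set $T$ of consecutive periods. Each job $j\in J$ has a list of allowed starting periods, and it takes $p_{j,t}$ periods when started at $t$. We call an allowed pair $e=(j,t)$ an *option*, and write $I_e$ for the interval it occupies. Let $E_j$ be the set of options of job $j$, and let $N$ be the total number of options. The time-indexed constraints are

$$\sum_{e\in E_j}x_e=1\qquad \forall j\in J,\tag{1}$$

$$\sum_{e:\,t\in I_e}x_e\le 1\qquad \forall t\in T,\tag{2}$$

$$x_e\in\{0,1\}\qquad \forall e.\tag{3}$$

This is the model of Berghman and Spieksma [3], with the variables of forbidden starts fixed at zero. It contains unrelated parallel machines, whose timespans can be laid end to end.

The right-hand side of an inequality has no meaning modulo the equations (1). As in [20], we therefore measure it on the *packing polytope* $P$. This is the convex hull of all *schedules*, by which we mean the solutions of (1)–(3) with "$=$" relaxed to "$\le$". For an integer $r\ge1$, define

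$$K_r=\{x\ge 0:\ \alpha x\le\beta\text{ for all integral }(\alpha,\beta)\text{ with }\beta\le r\text{ that are valid for }P\}.$$

Let $K_r^=$ be the set of points of $K_r$ that satisfy (1).

### 1.1. Motivation and literature

Much polyhedral work on this formulation is organized by right-hand side. Sousa and Wolsey [18] introduced inequalities with right-hand side 1. Van den Akker, Van Hoesel and Savelsbergh [20] described the facets with right-hand side 1 or 2. Berghman and Spieksma [3] characterized the set-packing facets with right-hand side 1 for time-dependent processing times, and gave a fast separation algorithm. The purpose of such inequalities is to tighten the relaxation. We ask how far this can go, under two standard measures.

The first measure is the number of machines needed to process all jobs when the relaxation is feasible. Randomized rounding [16] needs $O(\log N/\log\log N)$ machines, with no cuts at all. Chuzhoy, Guha, Khanna and Naor [8] give a matching gap for the basic relaxation. For jobs with a single time window, they beat this bound by strengthening the relaxation. For general lists of starts, Chuzhoy and Naor [9] prove hardness of approximation of order $\log\log N$, under a complexity assumption.

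The second measure is the gap for *weighted job interval selection*, the problem of maximizing a nonnegative linear function over $P$. This problem is APX-hard [19], and the best published ratio we know of is 2 [2,4]. With unit weights the ratio $e/(e-1)+\varepsilon$ is attainable [10], and $4/3+\varepsilon$ is attainable if in addition each job has a single window [1]. Chakrabarty and Goel [6] prove hardness $11/10-\varepsilon$ for the generalized assignment problem, which fits the model when sizes are small integers. We know of no earlier gap for job interval selection that holds for all small linear relaxations.

### 1.2. Our results

In Section 2 we determine the first measure up to a constant factor, for polylogarithmic $r$ and any fixed number of Sherali–Adams rounds applied to $K_r^=$. It is $\Theta(\log N/\log\log N)$, the same order as without cuts.

In Section 3 we allow arbitrary coefficients and auxiliary variables. We give instances on which every linear relaxation of size at most $2^{N^c}$ has gap above $1.28$ for weighted job interval selection. In Section 4 a variant of this construction gives NP-hardness within $10/9$. We do not claim that these two constants are tight.

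In all our instances the processing time of a job does not depend on its start, and any two intervals are nested or disjoint.

## 2. Inequalities with small right-hand side

Recall the Sherali–Adams procedure [17] with $\ell$ rounds. Each constraint is multiplied by each product of at most $\ell$ factors of the form $x_e$ or $1-x_e$. One then puts $x_e^2=x_e$ and replaces each monomial by a new variable. We write $\mathrm{SA}_\ell(K)$ for the relaxation obtained from $K$.

Fix integers $\ell\ge0$ and $r,m\ge1$, and put

$$s=\ell+1,\qquad k=16s^2,\qquad h=km,\qquad R=256\,k\,r\,h^2 .$$

Consider the alphabet $A=\{1,\dots,k\}\times\{1,\dots,R\}$. The first coordinate $\tau(a)$ of a letter $a$ is its *track*. The instance is as follows.

- The periods are the pairs $(i,z)$ with $1\le i\le k$ and $z\in A^h$, in lexicographic order.
- The jobs are the words $w$ over $A$ of length $0,\dots,h-1$.
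- The options of job $w$ are the words $wa$ with $a\in A$. Option $wa$ lies on track $\tau(a)$, and occupies the periods $(\tau(a),z)$ for which $wa$ is a prefix of $z$.

Thus two options overlap exactly when they lie on the same track and one is a prefix of the other.

With one track this is a nested instance of the kind used in [8], and its uniform fractional solution violates a Sousa–Wolsey inequality. With several tracks, a job is obstructed only if several unlikely events coincide. This puts the fractional solutions so close to $P$ that no inequality with small right-hand side can separate them.

A *partial assignment* is a set of options belonging to distinct jobs. Let $S$ be a partial assignment without overlaps, with $|S|\le\ell$. Call the jobs not assigned by $S$ *free*. Let $X_S$ be the set of nonnegative vectors that satisfy (1) and the following conditions:

- $x_e=1$ for $e\in S$;
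- $x_e=0$ for each option of a free job that overlaps an option of $S$;
- $\frac1{2kR}\le x_e\le\frac2{kR}$ for every other option of a free job.

**Lemma 1.** $X_S\subseteq K_r^=$.

**Proof.** It suffices to treat a vertex $x$ of $X_S$. For each free job, at most one coordinate of $x$ lies strictly between its bounds. By (1), all coordinates are therefore multiples of $1/(2kR)$.

Put $\eta=32h^2/R^2$. We first show that $(1-\eta)x\in P$, by constructing a random schedule. Select all options of $S$, and then treat the free jobs in order of nondecreasing length. A track is *blocked* for job $w$ if a selected option on that track is a prefix of $w$. Job $w$ either chooses an unblocked track or stays unscheduled. Within the chosen track, it selects an option with probability proportional to $x$. Whatever rule is used to choose tracks, the result is a schedule.

Let $\rho_i$ be the total $x$-value of the options of a free job $w$ on track $i$. Then $\rho_i\le2/k\le1/2$. Suppose that $\rho_i>0$. Then $S$ does not block track $i$, and at most $\ell\le R/2$ options of $w$ are prefixes of options in $S$. Hence $\rho_i\ge1/(4k)$. So, conditional on all earlier choices, any given option of a free job is selected with probability at most $8/R$.

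The word $w$ has fewer than $h$ nonempty prefixes. Among the tracks with $\rho_i>0$, a given one is therefore blocked with probability at most $8h/R\le1/2$. Two given ones are both blocked with probability at most $\frac{h^2}2(8/R)^2=\eta$. Consequently, every nonempty set $B$ of such tracks satisfies

$$(1-\eta)\sum_{i\in B}\rho_i\ \le\ \Pr[\text{some track of }B\text{ is unblocked}].$$

Consider the transportation problem whose supplies are the probabilities of the outcomes of the earlier choices. An outcome may supply its unblocked tracks, and track $i$ has demand $(1-\eta)\rho_i$. The inequality above is Hall's condition for this problem. So there is a rule under which $w$ chooses each track $i$ with probability exactly $(1-\eta)\rho_i$.

With these rules, each option $e$ of a free job is selected with probability $(1-\eta)x_e$. Since $P$ is down-monotone, $(1-\eta)x\in P$.

Now let $\alpha x\le\beta$ be integral and valid for $P$, with $\beta\le r$. We have $\beta\ge0$ because $0\in P$. Thus

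$$\alpha x\le\frac{\beta}{1-\eta}\le\beta+2r\eta=\beta+\frac1{4kR}.$$

Both $\alpha x$ and $\beta$ are multiples of $1/(2kR)$, so $\alpha x\le\beta$. $\square$

We next construct consistent distributions on small sets of jobs. When a job selects an option, its descendants below that option must leave the track. We compensate for this in the cases where the job selects another option, so that a job outside the set under consideration has no effect at all.

Let $w$ be a word and $F$ a set of tracks. Let $S$ be a partial assignment of jobs having $w$ as a prefix, with $|F|+|S|\le s$. Call $S$ *$F$-feasible* if it has no overlaps and uses no track of $F$. We define a number $L(w,F,S)$ recursively, starting from $L(w,F,\emptyset)=1$.

For $a\in A$, let $S_a$ be the part of $S$ that assigns jobs with prefix $wa$, and put $U_a=L(wa,F,S_a)$. If $S$ does not assign job $w$, set

$$L(w,F,S)=\prod_{a\in A}U_a.\tag{4}$$

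Suppose instead that $wb\in S$. If $\tau(b)\in F$, set $L(w,F,S)=0$. Otherwise put

$$V_a=L(wa,F\cup\{\tau(a)\},S_a),\qquad A_F=\{a:\tau(a)\notin F\},\qquad q=|A_F|,$$

and set

$$L(w,F,S)=\frac{V_b}{q}\sum_{B\subseteq A_F\setminus\{b\}}c_{|B|}\prod_{a\in B}(V_a-U_a)\prod_{a\in A\setminus(B\cup\{b\})}U_a,\qquad c_i=\frac{(-1)^i}{\binom{q-1}{i}}.\tag{5}$$

If $S_a=\emptyset$ then $V_a=U_a=1$. So the sets $B$ that contribute to (5) are subsets of a fixed set of at most $s-1$ letters.

**Lemma 2.** *The numbers $L(w,F,S)$ have the following properties.*

(i) *If $|F|+|S|<s$, and $j$ is a job with prefix $w$ that $S$ does not assign, then $\sum_{e\in E_j}L(w,F,S\cup\{e\})=L(w,F,S)$.*

(ii) *If $S$ is not $F$-feasible, then $L(w,F,S)=0$.*

(iii) *If $S$ is $F$-feasible, then $\frac34\le(kR)^{|S|}L(w,F,S)\le\frac43$.*

**Proof.** We use downward induction on the length of $w$. Observe that, for each fixed $a$, the expressions (4) and (5) are homogeneous linear functions of the pair $(U_a,V_a)$.

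For $j\ne w$, property (i) follows from this observation and the induction hypothesis. For $j=w$, sum (5) over $b\in A_F$. Consider the coefficient of $\prod_{a\in B}(V_a-U_a)\prod_{a\notin B}U_a$ after writing $V_b=U_b+(V_b-U_b)$. It is 1 for $B=\emptyset$. For $1\le|B|=i\le s-1$ it is

$$\frac{(q-i)c_i+i\,c_{i-1}}q=0,$$

and for larger $B$ the product vanishes. So the sum equals (4).

For (ii), there are three ways in which $S$ can fail to be $F$-feasible. If some $S_a$ is not $F$-feasible, then $U_a=0$, and also $V_a=0$ when (5) applies. If $wb\in S$ and $\tau(b)\in F$, the value is zero by definition. If $wb\in S$ overlaps an option of $S_b$, then $V_b=0$.

For (iii), put $\delta=1/(4s)$. We prove the stronger bounds

$$(1-\delta)^{|S|}\le(kR)^{|S|}L(w,F,S)\le(1+\delta)^{|S|}.$$

They are immediate in case (4). In case (5), the induction hypothesis applies to $V_b$ and to all $U_a$. It also gives $0\le V_a\le\frac{16}9U_a$, and hence $|V_a-U_a|\le U_a$. Therefore

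$$L(w,F,S)=\frac{1+\xi}{q}\,V_b\prod_{a\ne b}U_a,\qquad |\xi|\le\sum_{i=1}^{s-1}\frac{\binom{s-1}i}{\binom{q-1}i}\le\sum_{i\ge1}\Big(\frac sq\Big)^i\le\frac1{16s}.$$

Here we used $q\ge kR/2$ and $R\ge4$. Moreover, $1\le kR/q\le k/(k-s)\le1+1/(15s)$. So the new factor $(1+\xi)kR/q$ lies in $[1-\delta,1+\delta]$. $\square$

**Theorem 3.** *For all $\ell\ge0$ and $r\ge1$ there are instances with arbitrarily large $N$ such that $\mathrm{SA}_\ell(K_r^=)$ is nonempty, while processing all jobs requires*

$$\Omega\!\left(\frac{\log N}{(\ell+1)^2\,\log(r\log N)}\right)$$

*machines. The implied constant is absolute.*

**Proof.** Write $L(S)$ for $L(w,\emptyset,S)$ with $w$ the empty word. By Lemma 2, for each set of at most $\ell+1$ jobs, the numbers $L(S)$ form a probability distribution on the overlap-free assignments of those jobs. These distributions agree on common jobs. Give each monomial of degree at most $\ell+1$ its expected value.

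Let $S$ be overlap-free with $|S|\le\ell$, and let $x^S$ be the vector of probabilities of the options conditional on $S$. For an option $e$ of a free job, $x^S_e=L(S\cup\{e\})/L(S)$. This is zero if $e$ overlaps $S$, and otherwise it lies between $\frac9{16kR}$ and $\frac{16}{9kR}$. Hence $x^S\in X_S$, and Lemma 1 gives $x^S\in K_r^=$.

A product of at most $\ell$ factors $x_e$ or $1-x_e$ is the indicator of a set of assignments of at most $\ell$ jobs. After multiplying a constraint of $K_r^=$ by this product and linearizing, we obtain a nonnegative combination of the slacks of that constraint at points $x^S$. So $\mathrm{SA}_\ell(K_r^=)$ is nonempty.

Now choose any option for each job. The empty word is assigned some option $a_1$, job $a_1$ is assigned some option $a_1a_2$, and so on up to a word $z$ of length $h$. At least $h/k=m$ of these $h$ options lie on one track $i$. They all contain the period $(i,z)$, so $m$ machines are required.

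Finally, $(kR)^h\le N\le2(kR)^h$ and $k\le h\le\log_2N$. Hence $\log N=O(km\log(r\log N))$, which gives the stated bound on $m$. $\square$

**Corollary 4.** *Fix $\ell$, and let $r=r(N)\ge1$ be bounded by a fixed power of $\log N$. Among instances with at most $N$ options and nonempty $\mathrm{SA}_\ell(K_r^=)$, the largest number of machines required is $\Theta(\log N/\log\log N)$.*

**Proof.** For the lower bound, use the construction with the largest $m$ for which $2(kR)^h\le N$.

The upper bound is the rounding of [16]. Take $x\ge0$ satisfying (1) and (2), and let each job choose an option independently according to $x$. A given period is covered at least $m$ times with probability at most $1/m!$. The maximum load is attained at one of at most $N$ starting periods. So $m$ machines suffice as soon as $m!>N$. $\square$

## 3. Arbitrary linear relaxations

A *linear relaxation of size $q$* is a set $Q\supseteq P$ that is the projection of a system with $q$ inequalities and any number of equations and variables. It may depend arbitrarily on the jobs and their options, but not on the objective.

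We use the following result of Kothari, Meka and Raghavendra [14], which builds on the Sherali–Adams gaps of Charikar, Makarychev and Makarychev [7]. View a weighted graph $G$ on $\{1,\dots,n\}$ as a symmetric probability distribution on ordered pairs of distinct vertices. For $y\in\{0,1\}^n$ put $\mathrm{cut}_G(y)=\Pr[y_u\ne y_v]$. Let $\mathcal G_{n,\varepsilon}$ consist of the graphs with $\mathrm{cut}_G(y)\le\frac12+\varepsilon$ for all $y$.

**Theorem 5 ([14]).** *For each $\varepsilon\in(0,\frac14)$ there is a constant $c_0>0$ such that, for infinitely many $n$, the matrix*

$$M(G,y)=1-\varepsilon-\mathrm{cut}_G(y),\qquad G\in\mathcal G_{n,\varepsilon},\ y\in\{0,1\}^n,$$

*has nonnegative rank at least $2^{n^{c_0}}$.*

We place a copy of the cut problem at every internal node of a tree, in the spirit of the recursive composition of Halperin and Krauthgamer [12]. Take a rooted tree of depth 4 in which each internal node has $2n$ children, labelled $(u,b)$ with $1\le u\le n$ and $b\in\{0,1\}$.

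A *pattern* at a leaf is that leaf. A pattern at an internal node consists of an ordered pair $(u,v)$ of distinct vertices, a bit $b$, and a pattern at each of the children $(u,b)$ and $(v,b)$. A pattern at the root thus has 15 vertex pairs and 16 leaves. There are $D=(2n(n-1))^{15}$ root patterns.

Order the leaves lexicographically. Give each leaf $D$ consecutive periods, one for each root pattern. There are two kinds of jobs.

- Each node other than the root has a *long job*. Its only option occupies the periods of all leaves in the subtree of that node.
- Each root pattern has a *short job* of length one. It may use its own period in any of its 16 leaves.

The instance depends only on $n$, and $N=O(n^{30})$. The weights use the following constants.

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\theta_d$ | 1/2 | 3/8 | 1/4 | 1/8 | |
| $\lambda_d$ | 512 | 512 | 384 | 192 | 48 |
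| $v_d$ | 227 | 99 | 27 | 3 | 0 |
| $\omega_d$ | | 611 | 411 | 195 | 48 |

They satisfy

$$\lambda_{d+1}=2\theta_d\lambda_d,\qquad v_d=v_{d+1}+\theta_d^2\lambda_d,\qquad \omega_d=v_d+\lambda_d.\tag{6}$$

Given $G$, let $\pi$ be its marginal distribution on the vertices. A *random child* has label $(u,b)$ with probability $\pi(u)/2$. The long job of a node at depth $d$ gets weight $\omega_d$ times the probability of reaching that node by $d$ such steps from the root. A *random pattern* draws all its pairs from $G$ and all its bits uniformly, independently. A short job gets weight 512 times the probability of its pattern. Call the resulting objective $w_G$.

**Lemma 6.** *If $G\in\mathcal G_{n,\varepsilon}$, then every schedule has weight at most $739+3200\varepsilon$.*

**Proof.** Let $g$ map the vertices to $[-1,1]$. Round its values independently to signs with mean $g(u)$. The expected cut is $(1-\mathbb E\,g(u)g(v))/2$, so $\mathbb E\,g(u)g(v)\ge-2\varepsilon$. Applying this to $g=F-\mathbb EF$ gives

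$$\mathbb E\,F(u)F(v)\ge(\mathbb EF)^2-2\varepsilon\qquad\text{for all }F\text{ with values in }[0,1].\tag{7}$$

Fix a schedule. A node is *taken* if its long job is scheduled. It is *open* if neither it nor any ancestor is taken. Each child of an open node is taken or open. For a taken or open node $\nu$, let $f(\nu)$ be the probability that a random pattern at $\nu$ has no open leaf.

Define $H(\nu)=\omega_d$ if $\nu$ is taken and has depth $d$, and $H(\nu)=0$ if $\nu$ is an open leaf. For an open internal node, let $H(\nu)$ be the expectation of $H$ over a random child. A short job can run only in an open leaf. Hence the weight of the schedule is at most $H(\text{root})+512(1-f(\text{root}))$.

We claim that each taken or open node $\nu$ at depth $d$ satisfies

$$H(\nu)-\lambda_df(\nu)\le v_d+2\varepsilon\sum_{i=d}^3\lambda_i.\tag{8}$$

For a taken node, the left side is $\omega_d-\lambda_d=v_d$. For an open leaf, both sides are zero. Let $\nu$ be an open internal node, and let $\gamma$ be a random child. Apply (7) for each value of the bit $b$, and use convexity of the square:

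$$f(\nu)\ge(\mathbb Ef(\gamma))^2-2\varepsilon\ge2\theta_d\,\mathbb Ef(\gamma)-\theta_d^2-2\varepsilon .$$

By (6),

$$H(\nu)-\lambda_df(\nu)\le\mathbb E\big[H(\gamma)-\lambda_{d+1}f(\gamma)\big]+\theta_d^2\lambda_d+2\varepsilon\lambda_d,$$

and (8) follows by induction. At the root, it bounds the weight by $512+227+3200\varepsilon$. $\square$

**Theorem 7.** *There are a constant $c>0$ and instances with arbitrarily large $N$ that have the following property. For every linear relaxation $Q$ of size at most $2^{N^c}$, there are nonnegative job weights $w$ with*

$$\sup_{x\in Q}wx>1.28\,\max_{x\in P}wx .$$

**Proof.** For $y\in\{0,1\}^n$, define a schedule $x^y$ from the root downwards. At each open internal node, take the children $(u,b)$ with $y_u=b$. Then schedule each short job that has an open leaf. This schedule does not depend on $G$. Under every $w_G$, its long jobs have weight $\sum_{d=1}^4\omega_d2^{-d}=435.625$.

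If $y_u\ne y_v$, then one of the children $(u,b)$ and $(v,b)$ of an open node is open. So the short job of a pattern $\sigma$ is scheduled whenever $y$ cuts all 15 pairs of $\sigma$. It follows that

$$Z_\sigma(y):=\mathbf 1[\sigma\text{ is scheduled}]-1+\#\{\text{pairs of }\sigma\text{ not cut by }y\}\ \ge0 ,$$

where pairs are counted with multiplicity. Averaging over a random pattern gives

$$w_Gx^y=947.625-7680\,(1-\mathrm{cut}_G(y))+512\,\mathbb E_\sigma Z_\sigma(y).$$

Put $\varepsilon=1/12288$, so that $7680\varepsilon=0.625$. Then

$$7680\,M(G,y)=(947-w_Gx^y)+512\,\mathbb E_\sigma Z_\sigma(y).\tag{9}$$

This is a reduction with an additive correction of small nonnegative rank, as in Braun, Pokutta and Roy [5]. Indeed, the last term is a sum of $D$ nonnegative matrices of rank at most one, one for each pattern.

Suppose that $Q$ has size $q$, and that $w_Gx\le947$ is valid for $Q$ for every $G\in\mathcal G_{n,\varepsilon}$. We apply Yannakakis's argument [21]. Lift each $x^y$ to a solution of the system describing $Q$. By Farkas's lemma, $947-w_Gx^y$ is a nonnegative combination of the constant 1 and the $q$ slacks of that solution. The coefficients depend only on $G$. By (9), the nonnegative rank of $M$ is at most $q+1+D$.

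For the values of $n$ in Theorem 5, this gives $q\ge2^{n^{c_0}}-D-1$. With $c=c_0/31$ and $n$ large, this exceeds $2^{N^c}$.

So a relaxation of size at most $2^{N^c}$ has value above 947 for some $G\in\mathcal G_{n,\varepsilon}$. By Lemma 6, the optimum for this $G$ is below $739.3$. Since $1.28\cdot739.3<947$, the theorem follows. $\square$

**Corollary 8.** *There is a constant $c'>0$ such that, on the large instances of Theorem 7, $\mathrm{SA}_\ell(K_r)$ has gap above $1.28$ whenever $\ell,r\le N^{c'}$.*

**Proof.** Since $P$ is down-monotone, $K_r$ is defined by $x\ge0$ and by valid inequalities with nonnegative integral coefficients and right-hand side at most $r$. Consider one such inequality. Its coefficients are at most $r$.

Distinct short jobs never overlap, and neither do long jobs of equal depth. So the support meets at most $r$ short jobs and $4r$ long jobs, and it has at most $20r$ variables. For $r\le N$ there are $N^{O(r)}$ such inequalities. Hence $\mathrm{SA}_\ell(K_r)$ has size $N^{O(r+\ell)}$, and Theorem 7 applies with $c'=c/2$. $\square$

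## 4. Hardness of approximation

Theorem 7 does not cover exponentially large families of inequalities with an efficient separation algorithm. Such families permit efficient optimization by the ellipsoid method [11], so a hardness result applies to them.

We use Håstad's theorem [13] on systems of equations $y_{u_1}+y_{u_2}+y_{u_3}=b\pmod 2$, each in three distinct variables. For every $\varepsilon>0$, it is NP-hard to distinguish systems in which a fraction $1-\varepsilon$ of the equations can be satisfied from systems in which at most a fraction $\frac12+\varepsilon$ can be satisfied. Chakrabarty and Goel [6] start from the same theorem. Our gain over their constant comes from a second level of nesting.

**Theorem 9.** *Weighted job interval selection is NP-hard to approximate within $10/9$. This holds even if weights and processing times depend only on the job, and any two intervals are nested or disjoint.*

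**Proof.** Given a system in $n$ variables, take the tree of Section 3 with depth 2, and make the following changes.

- A pattern at an internal node consists of an equation, three bits with $b_1+b_2+b_3\ne b\pmod2$, and patterns at the three children $(u_i,b_i)$. In a random pattern all these choices are uniform.
- The distribution $\pi$ is that of a random variable of a random equation.
- The long jobs of two siblings $(u,0)$ and $(u,1)$ are replaced by one job with these two options. It keeps their common weight.

The short jobs now have total weight $\lambda_0$, and the constants are

$$(\theta_0,\theta_1)=(\tfrac9{16},\tfrac12),\qquad(\lambda_0,\lambda_1,\lambda_2)=(4096,3888,2916),$$

$$(v_0,v_1,v_2)=(2430,972,0),\qquad(\omega_1,\omega_2)=(4860,2916).$$

They satisfy $\lambda_{d+1}=3\theta_d^2\lambda_d$, $v_d=v_{d+1}+2\theta_d^3\lambda_d$ and $\omega_d=v_d+\lambda_d$. The instance has polynomial size.

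Suppose that $y$ satisfies a fraction $1-\varepsilon$ of the equations, and form $x^y$ as before. If an equation of a pattern at an open node is satisfied, then its three children are not all taken. A root pattern contains four equations, so its short job is scheduled with probability at least $1-4\varepsilon$. The weight of $x^y$ is therefore at least

$$4096(1-4\varepsilon)+\tfrac12\,4860+\tfrac14\,2916=7255-O(\varepsilon).$$

Now suppose that no assignment satisfies more than a fraction $\frac12+\varepsilon$. Independent rounding, applied to $g$ and to $-g$, gives

$$\big|\mathbb E\,(-1)^bg(u_1)g(u_2)g(u_3)\big|\le2\varepsilon$$

for every $g$ with values in $[-1,1]$. Fix a schedule, and define $f$ and $H$ as in Lemma 6. At an open internal node $\nu$ of depth $d$, write the value of $f$ at the child $(u,b')$ as $a(u)+(-1)^{b'}g(u)$. Averaging over the three bits gives

$$f(\nu)=\mathbb E\big[a(u_1)a(u_2)a(u_3)-(-1)^bg(u_1)g(u_2)g(u_3)\big].$$

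At most one of the siblings $(u,0)$ and $(u,1)$ is taken. For $d=1$ this gives $a(u)\le\frac12$, and so $f(\nu)\le\frac18+2\varepsilon$. For $d=0$ it then gives $a(u)\le\frac9{16}+\varepsilon$. In both cases $0\le a(u)\le\theta_d+\varepsilon$.

On $[0,\theta]^3$ we have $a_1a_2a_3\ge\theta^2(a_1+a_2+a_3)-2\theta^3$. This is the inequality $\prod_i(1-z_i)\ge1-\sum_iz_i$ with $z_i=1-a_i/\theta$. Hence, for a random child $\gamma$,

$$f(\nu)\ge3\theta_d^2\,\mathbb Ef(\gamma)-2\theta_d^3-O(\varepsilon).$$

The induction of Lemma 6 now yields $H(\nu)-\lambda_df(\nu)\le v_d+O(\varepsilon)$. Thus every schedule has weight at most $4096+2430+O(\varepsilon)=6526+O(\varepsilon)$.

Since $7255/6526>10/9$, a sufficiently small $\varepsilon$ completes the proof. $\square$

For the polyhedral facts used without proof, see [15].

## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, A. Wiese, Improved approximation algorithms for non-preemptive throughput maximization, arXiv:2603.29451, 2026.

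[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber, A unified approach to approximating resource allocation and scheduling, J. ACM 48 (2001).

[3] L. Berghman, F.C.R. Spieksma, Valid inequalities for a time-indexed formulation, Oper. Res. Lett. 43 (2015).

[4] P. Berman, B. DasGupta, Multi-phase algorithms for throughput maximization for real-time scheduling, J. Comb. Optim. 4 (2000).

[5] G. Braun, S. Pokutta, A. Roy, Strong reductions for extended formulations, in: Proc. IPCO, 2016.

[6] D. Chakrabarty, G. Goel, On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP, SIAM J. Comput. 39 (2010).

[7] M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: Proc. STOC, 2009.

[8] J. Chuzhoy, S. Guha, S. Khanna, J. Naor, Machine minimization for scheduling jobs with interval constraints, in: Proc. FOCS, 2004.

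[9] J. Chuzhoy, J. Naor, New hardness results for congestion minimization and machine scheduling, J. ACM 53 (2006).

[10] J. Chuzhoy, R. Ostrovsky, Y. Rabani, Approximation algorithms for the job interval selection problem and related scheduling problems, Math. Oper. Res. 31 (2006).

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: Proc. STOC, 2003.

[13] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001).

[14] P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proc. STOC, 2017.

[15] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, 1988.

[16] P. Raghavan, C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica 7 (1987).

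[17] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990).

[18] J.P. Sousa, L.A. Wolsey, A time indexed formulation of non-preemptive single machine scheduling problems, Math. Program. 54 (1992).

[19] F.C.R. Spieksma, On the approximability of an interval scheduling problem, J. Sched. 2 (1999).

[20] J.M. van den Akker, C.P.M. van Hoesel, M.W.P. Savelsbergh, A polyhedral approach to single-machine scheduling problems, Math. Program. 85 (1999).

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991).
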